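\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\d{\mathrm{d}}
\def\re{\operatorname{Re}}

\title{Manipulation and Condensation in a Stationary Game\\ between Informed Traders and a Broker}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a stationary linear-quadratic game between a broker and $N$ heterogeneous traders. The traders have independent signals and each observes only her own. The broker observes only the net order flow, which includes noise trades, and hedges in a lit market with permanent price impact. He learns from the flow, and each trader accounts for his reaction to her orders. We prove that a Nash equilibrium in linear strategies exists for every $N$ and all parameter values. When no trader has a signal, there is an explicit critical impact above which every linear equilibrium contains random, manipulative trading at zero profit. We then let $N$ grow, with the lit market fixed and the total amount of information bounded. If low inventory penalties are sufficiently rare and the impact is large, the mean field game has no linear equilibrium, although every finite game has one. The order flow condenses: when the smallest penalties are well separated, one trader with a vanishing signal generates a non-vanishing share of the variance of the traders' flow. The proofs reduce the game to a nonlinear Riemann--Hilbert problem with convex constraints.
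\end{abstract}

\section{Introduction}

A broker who internalises an order and hedges it later postpones the price impact of that order. A client who understands this can buy, wait for the hedge to lift the price, and sell. The broker can in turn forecast such round trips from his order flow, which is also where he learns what his clients know. This paper asks whether these incentives admit an equilibrium, and whether the equilibrium averages out when there are many clients.

The choice between internalising and externalising is well understood when the flow is not strategic; see Butz and Oomen \cite{BO}, Barzykin et al.\ \cite{BBG}, and Nutz et al.\ \cite{NWZ}. Strategic clients enter with Cartea and S\'anchez-Betancourt \cite{CS}, whose broker extracts a signal from the flow of an identified informed trader, and with the perfect-information Nash equilibrium of Cartea et al.\ \cite{CJS}. Our starting point is Bergault and S\'anchez-Betancourt \cite{BS}. They formulate a game with $N$ heterogeneous traders who hold private signals, observe that it is intractable for large $N$, and solve a mean field version under an upper bound on the permanent impact. In that version the private signals average out and each trader takes the broker's trading as given.

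Several papers add learning to this framework. The broker of Wu and Jaimungal \cite{WJ} filters the signal from prices. In Aqsha et al.\ \cite{ADS} he may filter it from the flow, and each agent adopts a parametric model of the other. Bergault et al.\ \cite{BCY} consider an informed broker who leads a population of uninformed traders. In Cartea et al.\ \cite{CMS} a market maker cannot tell informed orders from uninformed ones, and acts as a leader within a finite-dimensional family of quoting rules.

Learning from a noisy flow is also the subject of the literature that follows Kyle \cite{Kyle}. Vodret et al.\ \cite{VMTB} derive the equilibrium equation of a stationary Kyle model and, in the general case, solve it numerically. Babichenko \cite{Bab} studies linear-quadratic games in which actions feed into the signals of other players. Deng et al.\ \cite{DHLN} construct an equilibrium with a back-runner whose observations are sufficiently imprecise. They need this restriction to show that the informed trader does not gain from steering the player who learns. The same difficulty is the main obstacle in our game.

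We keep the running objectives and the heterogeneous private signals of \cite{BS}, and work in a stationary regime without a common signal. The broker sees only the net flow, and each trader sees only her own signal. Equilibria are sought in linear strategies, and deviations may be nonlinear. We obtain three results.
\begin{enumerate}
\item A linear equilibrium exists for every $N$ and all parameter values (Theorem \ref{thm:exist}). To our knowledge, this is the first such theorem for a broker who learns from a noisy flow and clients who anticipate his response.
\item Suppose that no trader is informed. Up to an explicit impact $b_c$ the traders stay out. Above it, in every linear equilibrium, those with the smallest inventory penalty trade at random, break even, and make the broker worse off (Theorem \ref{thm:noinfo}). If one trader has the smallest penalty and the impact exceeds $b_c$, signals of size $\varepsilon$ are worth $\varepsilon^{2/(1+p)+o(1)}$ to her, for a certain $p\in(0,1)$. Below $b_c$ the order is $\varepsilon^2$ (Theorem \ref{thm:value}).
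\item Let $N\to\infty$ with the lit market fixed and the distribution of information convergent. Equilibria converge along subsequences, and the limiting flow can contain a \emph{condensate}, which is produced by traders with a vanishing amount of information (Theorem \ref{thm:limit}). If low penalties are sufficiently rare, the condensate is absent for small impact and unavoidable for large impact. In the second case the mean field game has no linear equilibrium (Theorem \ref{thm:phase}). If the smallest penalties are well separated, one trader carries the whole condensate (Corollary \ref{cor:one}).
\end{enumerate}
We do not prove uniqueness when traders are informed, so our limit theorems are stated for arbitrary sequences of linear equilibria.

Several ideas below have a history. Jarrow \cite{Jar} observed that a delayed price response permits manipulation, and Huberman and Stanzl \cite{HS} and Gatheral \cite{Gat} study which exogenous impact models exclude it. Uninformed manipulation arises in the three-date model of Allen and Gale \cite{AG}, and randomised informed trading in Huddart et al.\ \cite{HHL} and Yang and Zhu \cite{YZ}. Our weak-signal limit is a purification in the spirit of Harsanyi \cite{Har}. Condensation at the edge of a distribution of types is familiar from the Bose gas and from Kingman \cite{Kin}. The best responses are Wiener--Hopf computations, as in Whiteman \cite{Whi}. The new step is to treat the traders' second-order condition as a pointwise convex constraint on the broker's filter. This produces a nonlinear Riemann--Hilbert problem of the kind studied by Shnirel'man \cite{Shn}, Forstneri\v{c} \cite{For}, and Helton and Marshall \cite{HM}, and it removes the need for a smallness assumption.

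Section \ref{sec:game} describes the game and Section \ref{sec:eq} proves existence. Section \ref{sec:noinfo} treats absent and weak signals. Section \ref{sec:mf} takes the mean field limit, and Section \ref{sec:concl} concludes.

\section{The game with $N$ traders and a pooled order flow}\label{sec:game}

\subsection{Framework}

Time runs over $\R$. Let $W^0,W^1,\dots,W^N,\tilde W^1,\dots,\tilde W^N$ be independent two-sided Brownian motions. We call a process \emph{stationary} if it is obtained from one square-integrable random variable by shifting the Brownian increments in time. By the Wiener chaos expansion, a centred stationary process has a spectral density. We normalise it so that the variance is its integral against $\d\omega/2\pi$.

The signal of trader $n$ is the stationary solution of
\[
\d\alpha^n_t=-k_n\alpha^n_t\,\d t+\sigma_n\,\d W^n_t,\qquad k_n>0,\quad \sigma_n\ge0 .
\]
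She is \emph{informed} if $\sigma_n>0$. She trades with the broker at speed $\nu^n$ and holds inventory $Q^n$. The broker also receives the noise flow $W^0$, whose variance fixes the unit of quantity. He trades in the lit market at speed $\nu^B$ and holds inventory $Q^B$. Writing $Z$ for the net order flow, we have
\[
\d Q^n_t=\nu^n_t\,\d t,\qquad \d Z_t=\sum_{n=1}^N\nu^n_t\,\d t+\d W^0_t,\qquad \d Q^B_t=\nu^B_t\,\d t-\d Z_t .
\]

The broker's trades have permanent impact $b>0$. Trader $n$ takes the drift of the price to be $b\nu^B+\alpha^n$. The broker takes it to be $b\nu^B+\rho\sum_n\alpha^n$, where $\rho\in[0,1]$. For $\rho=0$ he regards the private signals as opinions, as in \cite{BS}. The case $\rho=1$ is equivalent to a common prior under which all signals move the price, because the signals of the other traders do not affect the expected gain of trader $n$.

\subsection{The problem of the traders}

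A strategy of trader $n$ is a stationary pair $(Q^n,\nu^n)$ with $\d Q^n=\nu^n\d t$. At each time it may depend on the past increments of $W^n$ and on the whole path of $\tilde W^n$, which is a private randomisation drawn in advance. She maximises her expected gain per unit of time,
\[
J^n=\E\big[Q^n_0\,(b\nu^B_0+\alpha^n_0)-\eta\,(\nu^n_0)^2-\phi_n\,(Q^n_0)^2\big].
\]
Here $\eta>0$ is the fee charged by the broker and $\phi_n>0$ is her inventory penalty.

\subsection{The problem of the broker}

A \emph{response} to the flow $Z$ is a stationary pair $(Q^B,\nu^B)$ with $\d Q^B=\nu^B\d t-\d Z$ that is adapted to the past increments of $Z$. The broker maximises
\[
J^B=\E\Big[Q^B_0\Big(b\nu^B_0+\rho\sum_n\alpha^n_0\Big)+\eta\sum_n(\nu^n_0)^2-\eta^B(\nu^B_0)^2-\phi^B(Q^B_0)^2\Big],
\]
where $\eta^B,\phi^B>0$. We put
\[
\kappa=\sqrt{\phi^B/\eta^B},\qquad \beta=\frac{b}{2\eta^B},\qquad \gamma=\kappa+\beta .
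\]

Let $H^2$ and $H^\infty$ be the Hardy spaces of the half-plane $\re s>0$, so that $H^2$ consists of the Laplace transforms of functions in $L^2(\R_+)$. All our analytic functions are real on the positive axis. We write $F(\partial)$ for the causal filter with transfer function $F$.

A \emph{linear rule} is a function $K$ such that $K$ and $G=1-sK$ belong to $H^2\cap H^\infty$. Whatever the traders do, it defines the response
\[
Q^B=-K(\partial)\dot Z,\qquad \nu^B=G(\partial)\dot Z .
\]
The kernel of $K$ at time $t$ is the fraction of an order that is still unhedged after a delay $t$.

\subsection{Definition of equilibria and limitations of the model}

\begin{definition}
A linear equilibrium consists of a linear rule $K$ and strategies $Q^1,\dots,Q^N$ in the first Wiener chaos such that
\begin{itemize}
\item[(i)] $Q^n$ maximises $J^n$ over all strategies of trader $n$, when the other strategies are fixed and $K$ is applied to the resulting flow;
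\item[(ii)] the response defined by $K$ maximises $J^B$ over all responses to $Z$.
\end{itemize}
\end{definition}

Unlike in \cite{BS}, the broker's hedging does not use the speeds of individual clients, and the traders do not observe his trading. No player conditions on the price. These are substantive restrictions, and we make no claim about the game without them.

Our parameters $b,\eta^B,\phi^B$ are per share. In \cite{BS} they are divided by $N$, so that the lit market deepens as clients are added. The results for a fixed $N$ apply under either convention. The limit in Section \ref{sec:mf} keeps the lit market fixed, and so it is a different limit from the one in \cite{BS}.

\section{The equilibrium}\label{sec:eq}

\subsection{Notation and facts on Hardy spaces}

For $k>0$ let $P_k(\d\omega)=k\,\d\omega/(\pi(k^2+\omega^2))$, and let $P=P_\kappa$. Convergence in measure refers to $P$. An analytic function is identified with its boundary values at $s=i\omega$, and relations between boundary values hold almost everywhere. We write $\|\cdot\|$ for the supremum norm and $|\xi|$ for the mass of a measure $\xi$. Let $\mathcal H^1\subset L^1(P)$ be the Hardy space of the disc, transported to the half-plane so that the centre goes to $\kappa$.

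We use the following facts about nonzero functions in these spaces; see Garnett \cite{Gar}.
\begin{itemize}
\item[(H1)] We have $\log|F(k)|\le\int\log|F|\,\d P_k$, with equality if and only if $F$ is outer. Every even function $u\ge0$ with $\log u\in L^1(P)$ is the modulus of a unique outer function that is positive on $(0,\infty)$. We always normalise outer functions in this way. The functions $s$ and $s+k$ are outer.
\item[(H2)] A function with nonnegative real part is outer. If a product is outer, so are its factors. Boundary values cannot vanish on a set of positive measure.
\item[(H3)] (Kolmogorov) For $F\in\mathcal H^1$ and $\lambda>0$, $P(|F|>\lambda)\le C\lambda^{-1}\int|\re F|\,\d P$.
\item[(H4)] (Beurling--Lax) The functions $e^{-ts}F$, $t\ge0$, span $H^2$ when $F\in H^2$ is outer.
\end{itemize}

\subsection{The trader's optimality condition}

Given a linear rule $K$, define
\begin{equation}\label{eq:A}
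A_\phi(\omega)=\phi+\eta\omega^2-b\,\omega^2\re K(i\omega),\qquad d(\phi,k)=\exp\int\log A_\phi\,\d P_k .
\end{equation}
The second quantity is defined when $A_\phi\ge0$ and lies in $[0,\infty)$. Let $f_n$ be the spectral density of $\nu^n$.

\begin{lemma}\label{lem:trader}
Trader $n$ has a best response to $K$ only if $A_{\phi_n}\ge0$. Suppose that this holds.
\begin{itemize}
\item[(i)] If $\sigma_n=0$, her best responses are the centred strategies with $f_nA_{\phi_n}=0$, and they earn zero.
\item[(ii)] If $\sigma_n>0$, she has a best response if and only if $d(\phi_n,k_n)>0$ and the function
\begin{equation}\label{eq:fn}
f_n(\omega)=\frac{\sigma_n^2\,x_n\,\omega^2}{(k_n^2+\omega^2)A_{\phi_n}(\omega)},\qquad x_n=\frac1{4d(\phi_n,k_n)},
\end{equation}
satisfies $\int(1+\omega^{-2})f_n\,\d\omega<\infty$. The best response is then unique. It is $Q^n=q_n(\partial)\dot W^n$, where $q_n$ is outer and $|q_n|^2=f_n/\omega^2$. Moreover $k_nq_n(k_n)=\sigma_nx_n$ and $J^n=\sigma_n^2x_n/(2k_n)$.
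\end{itemize}
\end{lemma}

\begin{proof}
We drop the index $n$ and write $A=A_\phi$. Let $S$ be the spectral density of $Q-\E Q_0$. The other components of the flow are centred and independent of $Q$, and $\re(i\omega G)=\omega^2\re K$. Hence
\[
J=\E[Q_0\alpha_0]-\int AS\,\frac{\d\omega}{2\pi}-\phi\,(\E Q_0)^2 .
\]
Using $\tilde W$, the trader can produce any bounded, even, compactly supported $S\ge0$. Her gain is therefore unbounded unless $A\ge0$, and (i) follows.

Let $\sigma>0$. Write the projection of $Q$ on the first chaos of $W$ as $q(\partial)\dot W$, with $q\in H^2$. Then $S\ge|q|^2$ and $\E[Q_0\alpha_0]=\sigma q(k)$. By (H1) and Jensen's inequality,
\[
4k^2d\,q(k)^2\le\exp\int\log\big((k^2+\omega^2)A|q|^2\big)\,\d P_k\le 2k\int A|q|^2\,\frac{\d\omega}{2\pi}.
\]
Thus $J\le\sigma q(k)-2kd\,q(k)^2\le\sigma^2/(8kd)$.

If $d>0$, then $A>0$. Equality then holds exactly when $Q=q(\partial)\dot W$, $q$ is outer, $(k^2+\omega^2)A|q|^2$ is constant, and $q(k)=\sigma/(4kd)$. These conditions describe the strategy in the statement.

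It remains to see that the supremum of $J$ always equals $\sigma^2/(8kd)\in(0,\infty]$. Replace $A$ by $A+\varepsilon(1+\omega^2)$, and let $d_\varepsilon$ be the corresponding value of $d$. The corresponding strategy is admissible and earns at least $\sigma^2/(8kd_\varepsilon)$ in the original problem. Finally $d_\varepsilon\downarrow d$ by monotone convergence.
\end{proof}

\subsection{The broker's optimality condition}

\begin{lemma}\label{lem:broker}
Suppose that each $Q^n$ is in the first chaos, and let $q_n\in H^2$ be the transfer function from $\dot W^n$ to $Q^n$. Let $V$ be the outer function with $|V|^{-2}=1+\sum_nf_n$. The broker has a unique best response, given by the linear rule
\begin{equation}\label{eq:K}
K(s)=\frac{V(s)R(s)-s-\beta}{\kappa^2-s^2},
\end{equation}
where
\[
R(s)=\frac{\gamma}{V(\kappa)}+\frac{\rho}{2\eta^B}\sum_n\sigma_nk_nq_n(k_n)V(k_n)\Big(\frac1{\kappa+k_n}-\frac1{s+k_n}\Big).
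\]
\end{lemma}

\begin{proof}
The function $VR$ is bounded and equals $\gamma$ at $\kappa$. So $K$ and $G=(\kappa^2+\beta s-sVR)/(\kappa^2-s^2)$ are analytic and bounded by $C/(1+|s|)$, and $K$ is a linear rule. Let $(Q^B,\nu^B)$ be its response. Any other response is $(Q^B+\delta,\nu^B+\dot\delta)$ with $\delta$ stationary and adapted. Since $\E[\delta_0\dot\delta_0]=0$, the payoff changes by
\[
L_1+L_2-\eta^B\E[\dot\delta_0^2]-\phi^B\E[\delta_0^2],
\]
where
\[
L_1=\E\big[\delta_0(b\nu^B_0-2\phi^BQ^B_0)+\dot\delta_0(bQ^B_0-2\eta^B\nu^B_0)\big],\qquad L_2=\rho\sum_n\E[\delta_0\alpha^n_0].
\]
It suffices to prove that $L_1+L_2=0$.

We may replace $\delta$ by its projection on the first chaos. As $Z$ is Gaussian, this projection lies in the closed span of the past increments of $Z$. The spectral density of $\dot Z$ is $|V|^{-2}$, so by (H4) we have $\delta=(hV)(\partial)\dot Z$ with $h\in H^2$. Because $\dot\delta_0$ is square-integrable, $\omega h\in L^2(\R)$. The kernel of $h$ is then continuous on $\R$ and vanishes at $0$, which gives $\int\bar h\,\d\omega=0$. Also $\int\bar h\,(i\omega+k)^{-1}\d\omega/2\pi=h(k)$.

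We have the identity
\[
bG+2\phi^BK+s\,(bK+2\eta^BG)=2\eta^B\big(\beta+s+(\kappa^2-s^2)K\big)=2\eta^BVR .
\]
It follows that
\[
L_1=2\eta^B\int\bar h\,R\,\frac{\d\omega}{2\pi}=-\rho\sum_n\sigma_nk_nq_n(k_n)V(k_n)h(k_n).
\]
The transfer function from $\dot W^n$ to $\delta$ is $hVsq_n$, which is in $H^2$ because $|Vsq_n|\le1$. Hence $\E[\delta_0\alpha^n_0]=\sigma_nh(k_n)V(k_n)k_nq_n(k_n)$, and $L_2=-L_1$.
\end{proof}

\subsection{The equilibrium system}

We write the two optimality conditions in a form that also covers infinitely many traders. Fix a rectangle $\Theta=[\phi_-,\phi_+]\times[k_-,k_+]\subset(0,\infty)^2$ of types $\theta=(\phi,k)$. A \emph{population} is a pair $(\mu,\phi_*)$, where $\phi_*\in[\phi_-,\phi_+]$ and $\mu$ is a finite measure on $\Theta\cap\{\phi\ge\phi_*\}$. The population of the finite game is
\begin{equation}\label{eq:pop}
\mu=\sum_{n=1}^N\sigma_n^2\,\delta_{(\phi_n,k_n)},\qquad \phi_*=\min_n\phi_n .
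\end{equation}
Constants denoted by $C$ may always depend on $\Theta,\eta,\eta^B,\phi^B$.

\begin{definition}\label{def:sol}
A solution for $(\mu,\phi_*)$ consists of an outer function $V\in H^\infty$, a positive function $x\in L^1(\mu)$, and a function $g\ge0$ on $\R$ with the following property. Put $\xi=x\mu$ and
\begin{align}
R(s)&=\frac{\gamma}{V(\kappa)}+\frac{\rho}{2\eta^B}\int V(k)\Big(\frac1{\kappa+k}-\frac1{s+k}\Big)\xi(\d\theta),\label{eq:R}\\
A_\phi(\omega)&=\phi+\eta\omega^2-\frac{b\,\omega^2}{\kappa^2+\omega^2}\big(\re(VR)(i\omega)-\beta\big),\label{eq:AV}\\
f(\omega)&=\int\frac{\omega^2}{(k^2+\omega^2)A_\phi(\omega)}\,\xi(\d\theta)+g(\omega),\label{eq:f}
\end{align}
and define $d$ from $A_\phi$ as in \eqref{eq:A}. Then
\begin{equation}\label{eq:comp}
A_{\phi_*}\ge0,\qquad g\,A_{\phi_*}=0,\qquad |V|^{-2}=1+f,
\end{equation}
and $4xd=1$ holds $\mu$-almost everywhere. We call $g$ the condensate.
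\end{definition}

Formula \eqref{eq:AV} is \eqref{eq:A} for the rule \eqref{eq:K}. We write
\[
f_\theta(\omega)=\frac{x(\theta)\,\omega^2}{(k^2+\omega^2)A_\phi(\omega)},
\]
so that $f=\int f_\theta\,\d\mu+g$. Since $A_\phi=A_{\phi_*}+\phi-\phi_*$, every solution satisfies
\begin{equation}\label{eq:gap}
x(\theta)\le\frac1{4(\phi-\phi_*)},\qquad f_\theta(\omega)\le\frac{1}{4(\phi-\phi_*)^2}\,\frac{\omega^2}{k^2+\omega^2}.
\end{equation}

\subsection{A nonlinear Riemann--Hilbert problem}

We first solve \eqref{eq:AV}--\eqref{eq:comp} with $R$ and $\xi$ frozen. For smooth families of curves, results like the next one are classical \cite{Shn,For,HM}. We need measurable families with corners, so we give a proof.

\begin{lemma}\label{lem:RH}
Let $\Gamma(\omega)$ be a measurable family of compact convex sets with $\Gamma(-\omega)=\{\bar z:z\in\Gamma(\omega)\}$ and
\[
\{|z|\le r\}\subset\Gamma(\omega)\subset\{|z|\le1\}
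\]
for some $r>0$. Let $\mathcal S$ be the set of $F\in H^\infty$ with $F(i\omega)\in\Gamma(\omega)$.
\begin{itemize}
\item[(i)] There is exactly one outer function $V$ with $V(i\omega)\in\partial\Gamma(\omega)$. It is the unique maximiser of $F(\kappa)$ over $\mathcal S$.
\item[(ii)] Let $\Gamma_j$ be further such families, with outer functions $V_j$. If $t_j\Gamma\subset\Gamma_j$ and $t_j\Gamma_j\subset\Gamma$ for some $t_j\to1$, then $V_j\to V$ in measure.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Existence.} Consider the real Banach space of $u\in L^1(P)$ with $u(-\omega)=\overline{u(\omega)}$. On it define the sublinear functional
\[
\Phi(u)=\int\max_{z\in\Gamma(\omega)}\re(uz)\,\d P,\qquad r\|u\|_1\le\Phi(u)\le\|u\|_1 .
\]
Let $m=\inf\{\Phi(h):h\in\mathcal H^1,\ h(\kappa)=1\}$, so that $m\ge r$. The functional $h\mapsto mh(\kappa)$ on $\mathcal H^1$ is dominated by $\Phi$. By the Hahn--Banach theorem it has a dominated extension $u\mapsto\int uV\d P$, with $V$ bounded. Domination gives $V\in\Gamma$. Since $V$ annihilates the functions of $\mathcal H^1$ that vanish at $\kappa$, it belongs to $H^\infty$, and $V(\kappa)=m$.

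Take a minimising sequence $h_j$. It is bounded in $\mathcal H^1$, so we may assume that it converges locally uniformly to some $h\in\mathcal H^1$ with $h(\kappa)=1$. The functions
\[
e_j=\max_{z\in\Gamma}\re(h_jz)-\re(h_jV)\ge0
\]
tend to zero in $L^1(P)$. As $\re(h_jV)\ge-e_j$, the Poisson formula gives $\re(hV)\ge0$ in the half-plane. By (H2), $V$ is outer.

Suppose that $\operatorname{dist}(V,\partial\Gamma)\ge\varepsilon>0$ on a set $E$ with $P(E)>0$. Then $e_j\ge\varepsilon|h_j|$ on $E$, and
\[
0=\log h_j(\kappa)\le P(E)\log\Big(\frac1{P(E)}\int_E|h_j|\,\d P\Big)+\|h_j\|_1\longrightarrow-\infty .
\]
This contradiction shows that $V\in\partial\Gamma$.

\emph{Maximality and uniqueness.} Let $V$ be any outer function with $V\in\partial\Gamma$. Choose a measurable function $n$ with $|n|=1$ and $n(-\omega)=\overline{n(\omega)}$ such that $\re(nz)\le\re(nV)$ for all $z\in\Gamma$. Then $\re(nV)\ge r$, so the odd function $\vartheta=\arg(nV)$ satisfies $|\vartheta|\le\arccos r$.

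Let $L$ be analytic, with $L(\kappa)=0$ and imaginary part equal to the Poisson integral of $\vartheta$. Then $r|e^L|\le\re e^L$, so $e^L\in\mathcal H^1$. Also $1/V\in H^\infty$, because $V$ is outer and $|V|\ge r$. The function $h=e^L/V\in\mathcal H^1$ has the same argument as $n$, and $h(\kappa)>0$. For every $F\in\mathcal S$ we obtain
\begin{equation}\label{eq:cert}
\re\big(h(V-F)\big)\ge0,\qquad\int\re\big(h(V-F)\big)\,\d P=h(\kappa)\big(V(\kappa)-F(\kappa)\big).
\end{equation}
Hence $F(\kappa)\le V(\kappa)$. In case of equality, (H3) gives $F=V$.

\emph{Stability.} By maximality of $V_j$ we have $V_j(\kappa)\ge t_jV(\kappa)$. Thus $F_j=t_jV_j\in\mathcal S$ satisfies $F_j(\kappa)\to V(\kappa)$. By \eqref{eq:cert} and (H3), $h(V-F_j)\to0$ in measure, and $h\neq0$ almost everywhere.
\end{proof}

\begin{lemma}\label{lem:frozen}
Let $R\in H^\infty$, and let $\xi$ be a finite measure on $\Theta\cap\{\phi\ge\phi_*\}$.
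\begin{itemize}
\item[(i)] There is a unique outer $V\in H^\infty$ for which \eqref{eq:AV}--\eqref{eq:comp} hold with some $g\ge0$.
\item[(ii)] With $C$ depending on upper bounds for $b$, $\|R\|$ and $|\xi|$, we have
\begin{equation}\label{eq:bounds}
f\le C\min(\omega^2,\omega^{-2}),\qquad \phi_--C\omega^2\le A_\phi\le C(1+\omega^2),
\end{equation}
and $g=0$ unless $1/C\le|\omega|\le C$.
\item[(iii)] If $R_j\to R$ uniformly, $\xi_j\to\xi$ weakly and $\phi_{*,j}\to\phi_*$, then $V_j\to V$ in measure, and hence locally uniformly in the half-plane.
\end{itemize}
\end{lemma}

\begin{proof}
For $\omega\ne0$ and $z\in\mathbb C$, let $a_\phi(z)$ be the right-hand side of \eqref{eq:AV} with $z$ in place of $V(i\omega)$. It is affine in $z$. Where $a_{\phi_*}(z)\ge0$, put
\[
w(z)=1+\int\frac{\omega^2\,\xi(\d\theta)}{(k^2+\omega^2)\,a_\phi(z)}\in[1,\infty],
\]
and define
\begin{equation}\label{eq:Gamma}
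\Gamma(\omega)=\big\{z:\ a_{\phi_*}(z)\ge0,\ |z|^2\le1/w(z)\big\}.
\end{equation}
By the Cauchy--Schwarz inequality,
\[
\frac1{w(z)}=\inf_{u\text{ bounded}}\Big\{\Big(1-\int u\,\d\xi\Big)^2+\int u^2\,\frac{k^2+\omega^2}{\omega^2}\,a_\phi(z)\,\d\xi\Big\}.
\]
So $1/w$ is concave and upper semicontinuous, and $\Gamma(\omega)$ is a compact convex subset of the unit disc. If $b\|R\|\,|z|\le\phi_-/2$, then $a_\phi(z)\ge\phi_-/2$ and $w(z)\le1+2|\xi|/\phi_-$. Hence $\Gamma(\omega)$ contains the disc of radius $r=1/C$ about $0$.

For $z\in\Gamma(\omega)$ and $0<t<1$ we have
\begin{equation}\label{eq:scale}
a_\phi(tz)\ge t\,a_\phi(z)+(1-t)\phi_-,\qquad\text{and therefore}\qquad|tz|^2w(tz)\le t .
\end{equation}
Both inequalities in \eqref{eq:Gamma} are thus strict at interior points. Conversely, a point where both are strict is interior, by continuity. It follows that \eqref{eq:comp} says exactly that $V\in\partial\Gamma$, with $g=|V|^{-2}-w(V)$. Lemma \ref{lem:RH} gives (i).

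The bounds on $A_\phi$ in (ii) follow from $|V|\le1$. For the same reason, $A_{\phi_*}\ge(\phi_-+\eta\omega^2)/2$ when $|\omega|$ is small or large. At these frequencies $g=0$, and \eqref{eq:f} gives the bound on $f$. Elsewhere we use $f\le r^{-2}$.

For (iii), fix $t<1$ and let $z$ belong to $\Gamma(\omega)$ or to $\Gamma_j(\omega)$. Consider the types with $\phi\ge\phi_*-(1-t)\phi_-/4$, which carry $\xi$ and $\xi_j$ for large $j$. By \eqref{eq:scale} and the uniform convergence of $R_j$, both $a_\phi(tz)$ and $a_{j,\phi}(tz)$ exceed $(1-t)\phi_-/2$ on these types for large $j$. The integrands in $w(tz)$ and $w_j(tz)$ are then bounded and Lipschitz in $\theta$, uniformly in $\omega$, $z$ and $j$, and their difference tends to zero uniformly. Hence $w_j(tz)-w(tz)\to0$ uniformly. One of $|tz|^2w(tz)$ and $|tz|^2w_j(tz)$ is at most $t$, so both are at most $1$ for large $j$. Thus $t\Gamma\subset\Gamma_j$ and $t\Gamma_j\subset\Gamma$, and Lemma \ref{lem:RH}(ii) applies.
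\end{proof}

\begin{proposition}\label{prop:reduce}
Every linear equilibrium yields a solution for the population \eqref{eq:pop}, and every solution arises in this way. The rule is \eqref{eq:K}, the informed traders use the strategies of Lemma \ref{lem:trader}(ii), and $g$ is the spectral density of the total speed of the uninformed traders.
\end{proposition}

\begin{proof}
An equilibrium yields a solution by Lemmas \ref{lem:trader} and \ref{lem:broker}. Here the broker's response determines his rule, because the spectral density of $\dot Z$ is at least $1$.

Conversely, take a solution. The strategies of Lemma \ref{lem:trader}(ii) are admissible by \eqref{eq:bounds}. If $g\neq0$, then $A_{\phi_*}$ vanishes on a set of positive measure and $d(\phi_*,\cdot)=0$. Every trader with $\phi_n=\phi_*$ is then uninformed. Let one of them hold a Gaussian inventory with spectral density $g/\omega^2$, built from $\tilde W^n$, and let the other uninformed traders stay out. The two lemmas show that all players act optimally.
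\end{proof}

\subsection{Existence for all parameters}

The next estimate does not depend on the number of traders. It allows inequalities in two of the equations, so that it also applies to a truncated system.

\begin{lemma}\label{lem:apriori}
Let $(V,x,g)$ satisfy Definition \ref{def:sol} with two changes: the term $\gamma/V(\kappa)$ in \eqref{eq:R} is replaced by $\gamma/c$ for some $c\ge V(\kappa)$, and $4xd\le1$. Then
\[
\frac1c+\|R\|+\int x^2\,\d\mu\le C,\qquad|\xi|\le C|\mu|^{1/2},
\]
where $C$ depends on $b$ and $\mu$ only through upper bounds for $b$ and $|\mu|$.
\end{lemma}

\begin{proof}
\emph{Step 1: the learning term.} By (H1), the geometric mean of $\omega^2/(k^2+\omega^2)$ under $P_k$ is $1/4$. By Jensen's inequality,
\[
x^2V(k)^2\le\frac{xV(k)^2}{4d}=\exp\int\log\big(f_\theta|V|^2\big)\,\d P_k\le C\int f_\theta|V|^2\,\d P .
\]
Since $f|V|^2\le1$, integration against $\mu$ gives $\int x^2V(k)^2\,\d\mu\le C$. By the Cauchy--Schwarz inequality, $R_1=R-\gamma/c$ satisfies $\|R_1\|\le C$.

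\emph{Step 2: a competitor.} For $\ell>0$ let
\[
\Psi(s)=\frac{Ms}{s+\ell},\qquad M=\frac{2(\kappa+\ell)}{\kappa}.
\]
Then $\Psi(\kappa)=2$, $|\Psi|\le M$ and $0\le\re\Psi(i\omega)\le M\omega^2/\ell^2$. Choose $\ell$ so large that $b\gamma M/\ell^2\le\eta$. In the notation of the proof of Lemma \ref{lem:frozen},
\[
a_\phi(c\Psi)\ge\phi_--bcM\|R_1\|\ge\phi_-/2
\]
whenever $c\le c_1$, for a constant $c_1>0$. If in addition $c^2M^2(1+2|\xi|/\phi_-)\le1$, then $c\Psi$ takes values in the sets \eqref{eq:Gamma}. Maximality of $V$ would give $V(\kappa)\ge2c$, which is false. So one of the two conditions fails, and
\begin{equation}\label{eq:cbound}
c^{-2}+\|R\|^2\le C(1+|\xi|).
\end{equation}

\emph{Step 3: the traders' costs.} The quantity $D=\int(1+\omega^{-2})f\,\d\omega$ is finite by \eqref{eq:bounds}. By \eqref{eq:AV},
\[
\eta+\frac{\phi_-}{\omega^2}\le\frac{A_\phi}{\omega^2}+\frac{b\|R\|\,|V|}{\kappa^2+\omega^2}.
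\]
Multiply by $f_\theta$ and integrate against $\d\omega\,\d\mu$. Do the same with $g$ at $\phi=\phi_*$, and add. We have $\int f_\theta A_\phi\,\omega^{-2}\d\omega=\pi x/k$, $gA_{\phi_*}=0$ and $f|V|\le\sqrt f$. This gives $D\le C|\xi|+C\|R\|\sqrt D$. By \eqref{eq:cbound}, $D\le C(1+|\xi|)$.

\emph{Step 4: conclusion.} Jensen's inequality gives
\[
x^2\le\frac{x}{4d}\le\frac x4\int\frac{\d P_k}{A_\phi}=\frac{k}{4\pi}\int\frac{f_\theta}{\omega^2}\,\d\omega .
\]
Hence $\int x^2\d\mu\le C(1+|\xi|)$. Together with $|\xi|^2\le|\mu|\int x^2\d\mu$, this bounds $|\xi|$, and the remaining bounds follow.
\end{proof}

\begin{proposition}\label{prop:compact}
Let $(V_j,x_j,g_j)$ be solutions for populations with $\mu_j\to\mu$ weakly and $\phi_{*,j}\to\phi_*$. There are a subsequence and a solution $(V,x,g)$ for $(\mu,\phi_*)$ such that $V_j\to V$ in measure, $R_j\to R$ uniformly, $\xi_j\to\xi$ weakly, and the functions $|V_j|^{-2}-1$ converge to $f$ in $L^1(\R)$.
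\end{proposition}

\begin{proof}
By Lemma \ref{lem:apriori} and Montel's theorem, we may assume that $\xi_j\to\xi$ weakly and that $V_j\to V$ locally uniformly, with $V(\kappa)>0$. Then $R_j$ converges uniformly to the function $R$ in \eqref{eq:R}. By Lemma \ref{lem:frozen}(iii), $V$ is the outer function associated with $(R,\xi,\phi_*)$, and $V_j\to V$ in measure. The bounds \eqref{eq:bounds} are uniform in $j$, which gives the convergence in $L^1$. It remains to prove that $\xi=\mu/(4d)$.

The difference $A_{j,\phi}-A_\phi$ does not depend on $\phi$, is uniformly bounded, and tends to zero in measure. Hence $d_j\to d$ uniformly on $\{\phi\ge\phi_*+\delta\}$ for each $\delta>0$, and $d$ is continuous and positive there. This proves the identity off the edge $E=\{\phi=\phi_*\}$.

Suppose that $\mu(E)=0$. Lemma \ref{lem:apriori} gives $\xi_j(B)\le C\mu_j(B)^{1/2}$ for every Borel set $B$. Thus $\xi(E)\le C\mu(\phi\le\phi_*+\delta)^{1/2}$ for all $\delta>0$, and $\xi(E)=0$.

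Suppose that $\mu(E)>0$. By \eqref{eq:bounds} we have $x_j\ge1/C$. So there is $m>0$ such that, for each $\delta>0$, $\xi_j(\phi\le\phi_{*,j}+\delta)\ge m$ for large $j$. Then \eqref{eq:f} and \eqref{eq:bounds} give
\[
A_{j,\phi_{*,j}}\ge\max\Big(\frac{m\,\omega^2}{C(k_+^2+\omega^2)}-\delta,\ \phi_--C\omega^2\Big).
\]
For small $\delta$ the right-hand side exceeds a positive constant. Hence $d_j\to d>0$ uniformly on a neighbourhood of $\{\phi\ge\phi_*\}$ in $\Theta$, and the identity holds everywhere.
\end{proof}

\begin{theorem}\label{thm:exist}
Every population has a solution. In particular, the game of Section \ref{sec:game} has a linear equilibrium for every $N$, all $b,\eta,\eta^B,\phi^B,\phi_n,k_n>0$, all $\sigma_n\ge0$ and all $\rho\in[0,1]$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:compact} it suffices to treat $\mu=\sum_{n=1}^Nm_n\delta_{\theta_n}$ with distinct types, all $m_n>0$, and $\phi_*=\min_n\phi_n$. Indeed, every population is a limit of such populations, obtained by discretising $\mu$ and adding a small atom at $(\phi_*,k_-)$.

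Let $C$ be the constant of Lemma \ref{lem:apriori}. Choose $0<c_0<\min(1,1/C)$, and $x_+$ with $m_nx_+^2>C$ for all $n$. Given $c\in[c_0,1]$, $y\in[0,1]^N$ and $x\in[0,x_+]^N$, put
\[
\xi=\sum_nm_nx_n\delta_{\theta_n},\qquad R(s)=\frac\gamma c+\frac{\rho}{2\eta^B}\sum_nm_nx_ny_n\Big(\frac1{\kappa+k_n}-\frac1{s+k_n}\Big).
\]
Let $V$ be given by Lemma \ref{lem:frozen}, and define
\[
c'=\max\big(c_0,V(\kappa)\big),\qquad y_n'=V(k_n),\qquad x_n'=\min\Big(x_+,\frac1{4d(\theta_n)}\Big).
\]
By \eqref{eq:bounds}, $d$ is bounded above on this set of parameters, so $x_n'\ge x_-$ for some $x_->0$. We thus have a map of $[c_0,1]\times[0,1]^N\times[x_-,x_+]^N$ into itself.

On this box, \eqref{eq:f} and \eqref{eq:bounds} give $\omega^2/(C'(1+\omega^2))\le A_{\phi_n}\le C'(1+\omega^2)$ for some $C'$. The map is therefore continuous, by Lemma \ref{lem:frozen}(iii) and dominated convergence. Brouwer's theorem provides a fixed point. It satisfies the hypotheses of Lemma \ref{lem:apriori}, so $c>c_0$ and $x_n<x_+$. Neither truncation is active, and we have a solution. The second assertion follows from Proposition \ref{prop:reduce}.
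\end{proof}

\section{Trading with little or no information}\label{sec:noinfo}

\subsection{The critical price impact}

Define
\begin{equation}\label{eq:bc}
b_c=\frac1\kappa\min_{\omega>0}\,(\kappa^2+\omega^2)\Big(\eta+\frac{\phi_*}{\omega^2}\Big)=\frac{\big(\kappa\sqrt\eta+\sqrt{\phi_*}\big)^2}{\kappa}.
\end{equation}

\begin{theorem}\label{thm:noinfo}
The population $(0,\phi_*)$ has a unique solution, whose condensate we denote by $g_0$. Thus, if no trader is informed, all linear equilibria have the same rule $K$ and the same spectral density $g_0$ of $\sum_n\nu^n$.
\begin{itemize}
\item[(i)] If $b\le b_c$, the traders do not trade, $\nu^B=-\kappa Q^B$, and $J^B=-b/2-\eta^B\kappa$.
\item[(ii)] If $b>b_c$, then $g_0\ne0$. Only traders with $\phi_n=\phi_*$ trade, they earn zero, and $J^B<-b/2-\eta^B\kappa$. The function $g_0$ vanishes for small and for large $|\omega|$, and $K$ is not rational.
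\end{itemize}
\end{theorem}

\begin{proof}
For $\mu=0$ and $c=V(\kappa)$, the sets \eqref{eq:Gamma} are $\{|z|\le1,\ \re z\le c\Lambda(i\omega)\}$, where
\begin{equation}\label{eq:Lambda}
\Lambda(s)=\frac1\gamma\Big(\beta+\frac{(\kappa^2-s^2)(\eta-\phi_*/s^2)}{b}\Big).
\end{equation}
Let $V_1,V_2$ be solutions with $c_1\le c_2$. The function $(c_1/c_2)V_2$ takes values in the sets associated with $c_1$, and equals $c_1$ at $\kappa$. By Lemma \ref{lem:RH} it coincides with $V_1$. Since $|V_1|=|V_2|=1$ for large $|\omega|$, we get $c_1=c_2$ and $V_1=V_2$.

We have $g_0=0$ if and only if $V=1$ is the solution, that is, $\Lambda(i\omega)\ge1$ for all $\omega\neq0$. This is the condition $b\le b_c$. In that case $K=1/(s+\kappa)$ and $\E[(Q^B_0)^2]=1/(2\kappa)$, which gives (i).

Let $b>b_c$. The claims about the traders and the support of $g_0$ follow from Lemmas \ref{lem:trader} and \ref{lem:frozen}. The function $|V|^2$ equals $1$ on an interval but not everywhere, so neither $V$ nor $K$ is rational.

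The process $Y=Q^B+\sum_nQ^n$ is stationary and satisfies $\d Y=\nu^B\d t-\d W^0$. By It\^o's formula, $\E[Y_0\nu^B_0]=-1/2$. Adding the payoffs of all players gives
\[
J^B=-\frac b2-\eta^B\,\E\big[(\nu^B_0)^2+\kappa^2(Q^B_0)^2\big]-\sum_n\phi_n\E\big[(Q^n_0)^2\big].
\]
The kernel $u$ of $K$ satisfies $u(0+)=1$, and the kernel of $G$ is $-u'$. The noise flow alone contributes $\int_0^\infty(u'^2+\kappa^2u^2)\,\d t\ge\kappa$ to the first expectation. The last sum is positive, which proves the strict inequality.
\end{proof}

Above $b_c$, the rule that is optimal against noise alone offers unbounded profits from round trips. In equilibrium there are just enough round trips for the broker's forecast of them to remove the profit. As $K$ is not rational, no linear ansatz with finitely many state variables can produce this equilibrium.

\begin{remark}
We always have $b_c\ge4\sqrt{\eta\phi_*}$. For equal penalties $\phi$, the conditions $b\le2\eta$ and $b\le4\phi$ imposed in \cite{BS} therefore imply $b<b_c$. The numerical example of \cite{BS}, with its parameters read per share, has $b=10^{-3}$ and $b_c\approx1.27\times10^{-2}$. The threshold falls to $\eta\kappa\approx2.9\times10^{-3}$ as the penalty of a single client tends to zero.
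\end{remark}

\subsection{The value of a weak signal}

\begin{lemma}\label{lem:weak}
Fix $b$ and $\phi_*$, and consider solutions for populations with $|\mu|\to0$. Then $V$, $A_{\phi_*}$ and $f$ converge in measure to the functions $V^0$, $A^0$ and $g_0$ of the solution for $(0,\phi_*)$. If $b<b_c$, then $A_{\phi_*}$ is eventually bounded below by a positive constant.
\end{lemma}

\begin{proof}
The convergence follows from Proposition \ref{prop:compact} and the uniqueness in Theorem \ref{thm:noinfo}. If $b<b_c$, then $R\to\gamma$ uniformly. Since $|V|\le1$,
\[
A_{\phi_*}\ge\phi_*+\eta\omega^2-\frac{b\kappa\,\omega^2}{\kappa^2+\omega^2}-o(1)
\]
uniformly in $\omega$. By \eqref{eq:bc}, the main term has a positive minimum.
\end{proof}

Informed traders do not randomise, so the random flow of Theorem \ref{thm:noinfo} is the limit of pure equilibrium flows as the signals vanish. The next result shows how profits behave in this limit.

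\begin{theorem}\label{thm:value}
Fix a game with $\sigma_1>0$ and $\phi_1<\phi_n$ for all $n\ge2$. Replace each $\sigma_n$ by $\varepsilon\sigma_n$, and let $J^1_\varepsilon$ be the payoff of trader $1$ in any linear equilibrium. If $b<b_c$, then $J^1_\varepsilon/\varepsilon^2$ has a positive finite limit as $\varepsilon\to0$. If $b>b_c$, then
\[
\lim_{\varepsilon\to0}\frac{\log J^1_\varepsilon}{\log\varepsilon}=\frac2{1+p},\qquad\text{where}\quad p=P_{k_1}(g_0>0)\in(0,1).
\]
\end{theorem}

\begin{proof}
Write $A=A_{\phi_1}$, $d=d(\phi_1,k_1)$ and $X=2k_1J^1_\varepsilon=\varepsilon^2\sigma_1^2/(4d)$. If $b<b_c$, then $d$ has a positive limit by Lemma \ref{lem:weak}, \eqref{eq:bounds} and dominated convergence.

Let $b>b_c$. We first show that $A^0>0$ almost everywhere on $\{g_0=0\}$. Where both functions vanish, we have $|V^0|=1$ and $\re V^0=c\Lambda$, with $c=V^0(\kappa)$. Hence $V^0+1/V^0=2c\Lambda$ there. If this happened on a set of positive measure, the bounded function
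\[
\frac{s^2}{(1+s)^4}\Big(V^0+\frac1{V^0}-2c\Lambda\Big)
\]
would vanish identically by (H2). This is impossible, because $V^0+1/V^0$ is bounded and $\Lambda$ is not.

Lemma \ref{lem:apriori} gives $X\to0$. Trader $1$ is informed, so $g=0$. By \eqref{eq:gap} the other traders contribute $O(\varepsilon^2)$ to $f$. Hence
\[
f_1=\frac{X\omega^2}{(k_1^2+\omega^2)A}\longrightarrow g_0\qquad\text{and}\qquad A\longrightarrow A^0
\]
in measure. It follows that $\log A/\log X$ converges in measure to the indicator of $\{g_0>0\}$. By \eqref{eq:bounds},
\[
\frac{X\omega^2}{C(k_1^2+\omega^2)}\le A\le C(1+\omega^2),
\]
so dominated convergence gives $\log d/\log X\to p$. The result follows from $4Xd=\varepsilon^2\sigma_1^2$. Theorem \ref{thm:noinfo}(ii) gives $0<p<1$.
\end{proof}

\section{Facing many traders: condensation in the mean field limit}\label{sec:mf}

\subsection{The limit of the finite games}

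Consider a sequence of games with the same $b,\eta,\eta^B,\phi^B,\rho$ and with types in $\Theta$. We assume that their populations \eqref{eq:pop} converge:
\begin{equation}\label{eq:conv}
\mu^N\to\mu\ \text{ weakly},\qquad\min_n\phi_n\to\phi_* .
\end{equation}
For example, draw $(\phi_n,k_n,\bar\sigma_n)$ independently from one law, with $\bar\sigma_n>0$ square-integrable, and put $\sigma_n=\bar\sigma_n/\sqrt N$. Then \eqref{eq:conv} holds almost surely, and $\phi_*$ is the smallest penalty in the support of $\mu$. After a change of units, this is the market in which the signals keep their size and the variance of the noise flow is proportional to $N$.

The usual mean field formulation replaces the sums over traders by integrals against $\mu$. Almost every type responds optimally to the broker's rule, as in Lemma \ref{lem:trader}. The broker responds optimally to the Gaussian flow with spectral density $1+\int f_\theta\,\d\mu$, as in Lemma \ref{lem:broker}. This leads to the following definition.

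\begin{definition}\label{def:mfg}
A linear mean field equilibrium for $(\mu,\phi_*)$ is a solution with $g=0$.
\end{definition}

\begin{theorem}\label{thm:limit}
Assume \eqref{eq:conv}, and choose a linear equilibrium of each game. Along a subsequence, the rules converge in $H^2$ to the rule \eqref{eq:K} of a solution for $(\mu,\phi_*)$, and
\[
\sum_{n=1}^Nf_n\longrightarrow\int f_\theta\,\d\mu+g\qquad\text{in }L^1(\R).
\]
If $\mu(\phi=\phi_*)=0$, then along this subsequence
\begin{equation}\label{eq:edge}
\lim_{\delta\downarrow0}\limsup_N\Big\|\sum_{\phi_n\le\phi_*+\delta}f_n-g\Big\|_{L^1}=0,\qquad\lim_{\delta\downarrow0}\limsup_N\sum_{\phi_n\le\phi_*+\delta}\big(\sigma_n^2+J^n\big)=0 .
\end{equation}
\end{theorem}

\begin{proof}
The first assertion follows from Propositions \ref{prop:reduce} and \ref{prop:compact}, with dominated convergence in \eqref{eq:K}.

Let $\chi:\R\to[0,1]$ be continuous and vanish on a neighbourhood of $(-\infty,\phi_*]$. On its support, $A_\phi$ is bounded below uniformly for large $N$. Hence $\sum_n\chi(\phi_n)f_n\to\int\chi f_\theta\,\d\mu$ in measure, and in $L^1$ by \eqref{eq:bounds}. Subtracting from the total gives
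\[
\sum_n\big(1-\chi(\phi_n)\big)f_n\longrightarrow g+\int(1-\chi)f_\theta\,\d\mu\qquad\text{in }L^1 .
\]
If $\mu(\phi=\phi_*)=0$, the last integral tends to zero in $L^1$ as $\chi$ tends to $1$ on $\{\phi>\phi_*\}$. We obtain the first limit in \eqref{eq:edge} by placing the indicator of $\{\phi\le\phi_*+\delta\}$ between two functions of the form $1-\chi$.

For the second limit, Lemmas \ref{lem:trader} and \ref{lem:apriori} bound the total payoff of the traders with types in a set $B$ by $C\mu^N(B)^{1/2}$. Moreover $\limsup_N\mu^N(\phi\le\phi_*+\delta)\le\mu(\phi\le\phi_*+\delta)$, which tends to zero with $\delta$.
\end{proof}

\subsection{When the condensate appears}

The answer depends on how much information is held by traders whose penalty is close to $\phi_*$. Put
\[
I_q(\mu)=\int\frac{\mu(\d\theta)}{(\phi-\phi_*)^q}\in[0,\infty],\qquad q=1,2 .
\]

\begin{theorem}\label{thm:phase}
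Fix $\eta,\eta^B,\phi^B,\rho$ and a population $(\mu,\phi_*)$.
\begin{itemize}
\item[(i)] If $b$ is small enough, or if $I_1(\mu)=\infty$, then every solution has $g=0$. In particular a linear mean field equilibrium exists.
\item[(ii)] If $I_2(\mu)<\infty$ and $b$ is large enough, then every solution has $g\ne0$. In particular there is no linear mean field equilibrium.
\item[(iii)] Let $I_2(\mu)<\infty$ and fix $b\ne b_c$. For all small $\varepsilon>0$, every solution for $(\varepsilon\mu,\phi_*)$ has $g=0$ if $b<b_c$, and $g\ne0$ if $b>b_c$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For $b\le1$, Lemma \ref{lem:apriori} and \eqref{eq:AV} give $A_{\phi_*}\ge\phi_--Cb$, which is positive for small $b$. Now let $I_1(\mu)=\infty$. If $A_{\phi_*}(\omega)=0$, then $A_\phi(\omega)=\phi-\phi_*$ and $\omega\neq0$. Since $x\ge1/C$, this gives $f(\omega)=\infty$. By \eqref{eq:bounds}, $A_{\phi_*}>0$ almost everywhere, so $g=0$.

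(iii) For $b<b_c$, Lemma \ref{lem:weak} gives $A_{\phi_*}>0$. For $b>b_c$, \eqref{eq:gap} gives $0\le f-g\le\varepsilon I_2(\mu)/4$. Hence $g\to g_0\ne0$ in measure.

(ii) Suppose that there are solutions with $g=0$ along a sequence $b\to\infty$. In this part the constants do not depend on $b$. By \eqref{eq:gap},
\begin{equation}\label{eq:lowfreq}
|\xi|\le C,\qquad f(\omega)\le\frac{I_2(\mu)}4\,\frac{\omega^2}{k_-^2+\omega^2}.
\end{equation}
Thus $c=V(\kappa)$ lies in $[1/C,1]$, and $\|R-\gamma/c\|\le C$.

The function $u=\re(VR)-\beta$ has mean $\gamma-\beta=\kappa$ under $P$. The inequalities $A_{\phi_*}\ge0$ and $|V|\le1$ give, respectively,
\[
u\le\frac Cb\,(\omega^2+\omega^{-2}),\qquad u\le\frac\gamma c-\beta+C\le C\big(b\,(c^{-1}-1)+1\big).
\]
For $v_1,v_2>0$, a direct integration over $|\omega|\le1$ and $|\omega|\ge1$ shows that
\[
\int\min\big(v_1(\omega^2+\omega^{-2}),v_2\big)\,\d P\le C\sqrt{v_1v_2}.
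\]
Therefore
\begin{equation}\label{eq:sumrule}
\kappa\le\int u^+\,\d P\le C\big(c^{-1}-1+b^{-1}\big)^{1/2}.
\end{equation}

This has two consequences. First, $c^{-1}-1$ is bounded away from zero for large $b$. Second, $u$ is bounded in $L^1(P)$, because its positive part is bounded in $L^1(P)$ and its mean is fixed. By (H3), $(VR-\beta)/\gamma\to0$ in measure. Since $\beta/\gamma\to1$ and $cR/\gamma\to1$ uniformly, we get $V/c\to1$ in measure. Hence
\[
f-(c^{-2}-1)\longrightarrow0\qquad\text{in measure}.
\]
As $c^{-2}-1$ is bounded away from zero, this contradicts \eqref{eq:lowfreq} near $\omega=0$.
\end{proof}

The proof of (ii) exposes the mechanism. Without a condensate, a large impact would force the spectrum of the flow to be nearly flat, at a level strictly above that of the noise. At low frequencies, traders with $\phi>\phi_*$ cannot supply that much flow, because their larger penalties bound their inventories. The missing flow has to come from the edge of the population.

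\subsection{A single trader carries the condensate}

\begin{corollary}\label{cor:one}
Assume \eqref{eq:conv}, $I_2(\mu)<\infty$ and $\max_n\sigma_n\to0$. Suppose that in each game $\phi_1<\phi_n$ for all $n\ge2$, and that
\begin{equation}\label{eq:sep}
\lim_{\delta\downarrow0}\limsup_N\sum_{n\ge2,\ \phi_n\le\phi_*+\delta}\frac{\sigma_n^2}{(\phi_n-\phi_1)^2}=0 .
\end{equation}
If $b$ is large enough, then every sequence of linear equilibria satisfies
\[
\liminf_N\frac{\E[(\nu^1_0)^2]}{\sum_n\E[(\nu^n_0)^2]}>0,\qquad\max_{n\ge2}\E[(\nu^n_0)^2]\to0,\qquad J^1\to0 .
\]
The same holds for any fixed $b>b_c$ once all signals are multiplied by a sufficiently small constant.
\end{corollary}

\begin{proof}
By \eqref{eq:gap} in the finite game, $f_n\le\sigma_n^2/(4(\phi_n-\phi_1)^2)$ for $n\ge2$. Also $\sum_nf_n\le C\min(\omega^2,\omega^{-2})$. With \eqref{eq:sep} and $\max_n\sigma_n\to0$, these bounds give the second claim. They also show that the traders $n\ge2$ do not contribute to the first limit in \eqref{eq:edge}.

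Every subsequence therefore has a further subsequence along which $f_1\to g$ in $L^1$, where $g$ is the condensate of a solution for the limit population. By Theorem \ref{thm:phase}, $g\neq0$. Since $\sum_n\E[(\nu^n_0)^2]$ is bounded, the first claim follows. Finally, Lemma \ref{lem:apriori} gives $J^1\le C\sigma_1$.
\end{proof}

The hypotheses hold, for example, when $\sigma_n^2=1/N$, $k_n=k$ and $\phi_n=\phi_*+((n-1)/N)^{1/3}$. All traders then have signals of the same quality, and the penalties fill an interval in the limit. For large $b$, the trading speed of every trader but one tends to zero in mean square, and the remaining trader keeps a positive share of the variance of the flow.

\section{Conclusion}\label{sec:concl}

We solved a stationary game in which a broker learns from his net order flow, and traders who see only their own signals account for his hedging. A linear equilibrium exists for all parameter values. Without signals, the traders stay out up to the critical impact $b_c$. Beyond it, the equilibrium contains a flow that carries no information, earns nothing, and harms the broker.

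With many traders and a fixed lit market, such a flow can survive the mean field limit. This happens when low inventory penalties are rare and the impact is large. The broker's rule is then shaped by the clients who are most willing to hold inventory, however little they know.

Three questions remain open. We have not proved uniqueness with informed traders. For signals of a given strength, we have not shown that a single value of $b$ separates the regimes (i) and (ii) of Theorem \ref{thm:phase}. Finally, our method uses the independence of the signals and the fact that no player learns from the price, and we do not know how far the results extend without these assumptions.

\begin{thebibliography}{99}
\small

\bibitem{AG} F.~Allen and D.~Gale. Stock-price manipulation. \emph{Review of Financial Studies}, 5, 1992.

\bibitem{ADS} A.~Aqsha, F.~Drissi, and L.~S\'anchez-Betancourt. Strategic learning and trading in broker-mediated markets. arXiv:2412.20847.

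\bibitem{Bab} S.~Babichenko. Forecasting and manipulating the forecasts of others. arXiv:2603.12140.

\bibitem{BBG} A.~Barzykin, P.~Bergault, and O.~Gu\'eant. Algorithmic market making in dealer markets with hedging and market impact. \emph{Mathematical Finance}, 33, 2023.

\bibitem{BCY} P.~Bergault, P.~Cardaliaguet, and W.~Yan. Optimal hedging of an informed broker facing many traders. arXiv:2506.08992.

\bibitem{BS} P.~Bergault and L.~S\'anchez-Betancourt. A mean field game between informed traders and a broker. arXiv:2401.05257.

\bibitem{BO} M.~Butz and R.~Oomen. Internalisation by electronic FX spot dealers. \emph{Quantitative Finance}, 19, 2019.

\bibitem{CJS} \'A.~Cartea, S.~Jaimungal, and L.~S\'anchez-Betancourt. Nash equilibrium between brokers and traders. Preprint, 2024.

\bibitem{CMS} \'A.~Cartea, A.~Mathieu, and L.~S\'anchez-Betancourt. Market making and informed trading: leakage of information and adverse selection. arXiv:2612.18365.

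\bibitem{CS} \'A.~Cartea and L.~S\'anchez-Betancourt. Brokers and informed traders: dealing with toxic flow and extracting trading signals. \emph{SIAM Journal on Financial Mathematics}, 16, 2025.

\bibitem{DHLN} S.~Deng, X.~He, Z.~Luo, and T.~Nie. Continuous-time informed trading with a back-runner: transaction costs restore Nash. arXiv:2612.50130.

\bibitem{For} F.~Forstneri\v{c}. Polynomial hulls of sets fibered over the circle. \emph{Indiana University Mathematics Journal}, 37, 1988.

\bibitem{Gar} J.~B.~Garnett. \emph{Bounded Analytic Functions}. Springer, revised first edition, 2007.

\bibitem{Gat} J.~Gatheral. No-dynamic-arbitrage and market impact. \emph{Quantitative Finance}, 10, 2010.

\bibitem{Har} J.~C.~Harsanyi. Games with randomly disturbed payoffs: a new rationale for mixed-strategy equilibrium points. \emph{International Journal of Game Theory}, 2, 1973.

\bibitem{HM} J.~W.~Helton and D.~E.~Marshall. Frequency domain design and analytic selections. \emph{Indiana University Mathematics Journal}, 39, 1990.

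\bibitem{HS} G.~Huberman and W.~Stanzl. Price manipulation and quasi-arbitrage. \emph{Econometrica}, 72, 2004.

\bibitem{HHL} S.~Huddart, J.~S.~Hughes, and C.~B.~Levine. Public disclosure and dissimulation of insider trades. \emph{Econometrica}, 69, 2001.

\bibitem{Jar} R.~A.~Jarrow. Market manipulation, bubbles, corners, and short squeezes. \emph{Journal of Financial and Quantitative Analysis}, 27, 1992.

\bibitem{Kin} J.~F.~C.~Kingman. A simple model for the balance between selection and mutation. \emph{Journal of Applied Probability}, 15, 1978.

\bibitem{Kyle} A.~S.~Kyle. Continuous auctions and insider trading. \emph{Econometrica}, 53, 1985.

\bibitem{NWZ} M.~Nutz, K.~Webster, and L.~Zhao. Unwinding stochastic order flow: when to warehouse trades. arXiv:2310.14144.

\bibitem{Shn} A.~I.~Shnirel'man. The degree of a quasi-ruled mapping and a nonlinear Hilbert problem. \emph{Matematicheskii Sbornik}, 89, 1972.

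\bibitem{VMTB} M.~Vodret, I.~Mastromatteo, B.~T\'oth, and M.~Benzaquen. A stationary Kyle setup: microfounding propagator models. arXiv:2011.10242.

\bibitem{Whi} C.~H.~Whiteman. Spectral utility, Wiener--Hopf techniques, and rational expectations. \emph{Journal of Economic Dynamics and Control}, 9, 1985.

\bibitem{WJ} X.~Wu and S.~Jaimungal. Broker-trader partial information Nash equilibria. Preprint, 2024.

\bibitem{YZ} L.~Yang and H.~Zhu. Back-running: seeking and hiding fundamental information in order flows. \emph{Review of Financial Studies}, 33, 2020.

\end{thebibliography}

\end{document}
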